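# Global Fixed-Time Attitude Control without Velocity Measurements, and Output Feedback at the Critical Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude tracking of a fully actuated rigid body is studied when only the attitude is measured and only bounds are known for the inertia, the disturbance and the reference rates. For each $T>0$, a finite-dimensional impulsive controller with discontinuous, unsaturated torque makes the error vanish after time $T$, from every initial attitude and spin. Sufficiently small measurement noise leaves a proportional attitude error. The result is a case of a theorem on uncertain triangular systems of any order on matrix Lie groups. Their nonlinearities may grow in the unmeasured states at the critical rate, the endpoint excluded by homogeneous output feedback designs. The class contains a plant that no differential-equation controller with locally bounded data stabilizes globally. In dimension at least two, exceeding the critical rate by any unbounded factor rules out every controller that works for the whole class and tolerates noise.

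## 1 Introduction

Spacecraft and aerial vehicles must often recover a reference attitude from an unknown tumble within a given time. Continuous time-invariant feedback cannot do this globally (Bhat and Bernstein, 2000), so global designs use jumps or switching (Mayhew et al., 2011). Zhou, Polyakov and Zheng (2022) obtained global fixed-time tracking with a homogeneous controller in exponential coordinates. Their law measures the angular velocity $\omega$ and uses the exact inertia $J$ to cancel $\omega\times J\omega$.

Control without velocity measurements has been studied at least since Lizarralde and Wen (1996). For known inertia, global asymptotic tracking (Berkane et al., 2018) and global finite-time tracking (Gui and Vukovich, 2016) are available. The fixed-time design of Zou and Fan (2020) rests on a semi-global observer. For Euler–Lagrange systems there are global asymptotic and finite-time results with position feedback (e.g., Loría, 2016; Torres et al., 2026). We know of no velocity-free attitude controller whose settling time is bounded over all initial spins, even for known inertia.

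There are two obstacles. First, fixed-time observers in $\mathbb R^n$ (e.g., Lopez-Ramirez et al., 2018) recognize a large state through a large output error. On $SO(3)$ the output error is bounded.

Second, the gyroscopic term can no longer be cancelled, and homogeneous designs do not dominate it. Zhou et al. use the dilations
$$(\theta,\omega)\mapsto(e^{(1-\mu)s}\theta,\ e^s\omega),\qquad -1\le\mu<1,$$
whose torques grow like $|\omega|^{1+\mu}$. They observe that their jump set is not invariant under these dilations. The excluded value $\mu=1$ is the only one that preserves it, and is also the value at which the torque becomes quadratic.

The same endpoint limits the general theory. Semi-global output feedback needs no growth condition (Teel and Praly, 1994), but global output feedback does. For example, $\ddot y=\dot y^k+u$ with $k\ge3$ has no continuous globally stabilizing output feedback (Mazenc et al., 1994). For uncertain triangular systems, the homogeneous designs of Qian (2005) and Andrieu et al. (2008) allow exponents strictly below certain critical values. The weight of the output tends to zero as these values are approached.

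This paper treats the endpoint itself. The contributions are the following.

- Uncertain triangular systems with known growth bounds, up to and including the critical rate, are globally stabilized in any prescribed time by impulsive output feedback. Small noise is tolerated (Theorem 1).
- Global fixed-time attitude tracking is achieved from the attitude error alone, given bounds on the unknown data. Uncertain linear actuator dynamics of any known order are allowed if the disturbance and the reference are correspondingly smooth (Theorem 2).
- In dimension at least two, each critical exponent is sharp for noise-tolerant controllers of any kind (Theorem 3). Conventional dynamic controllers can already fail at the critical rate (Propositions 1 and 2).

The key observation is that *the time the output takes to leave a small ball bounds the whole unmeasured state*. One time measurement therefore selects a sufficient gain.

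Several ingredients are known. The inner controller combines the implicit Lyapunov function method (Korobov, 1979; Polyakov et al., 2015) with the differentiator and robustness argument of Levant (2003, 2005). Lemma 2 is an a priori estimate of Nagumo type (see Hartman, 1960). Its proof is a weighted maximum argument, related to the doubling method of Poláčik et al. (2007). Changing a gain or a scale at output thresholds appears in Miller and Davison (1991) and Brockett and Liberzon (2000).

Section 2 states the problem, and Section 3 constructs the inner controller. Section 4 contains the main results, and Section 5 gives two further examples.

## Notation

$|\cdot|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. The map $\lfloor a\rceil^q=|a|^q\operatorname{sign}a$ acts componentwise. In growth bounds, $0^0=1$.

$\mathcal G$ is a connected matrix Lie group of dimension $n$, such as $SO(3)$ or the translation group $\mathbb R^n$. The map $(\cdot)^\wedge$ identifies $\mathbb R^n$ with its Lie algebra. We write $\mathrm{Exp}\,\theta=\exp\theta^\wedge$, with local inverse $\mathrm{Log}$. The Euclidean norm induces a left-invariant Riemannian distance $\operatorname{dist}$, and $\rho(g)=\operatorname{dist}(I,g)$. On $SO(3)$, $\rho$ is the rotation angle.

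## 2 Problem statement

The body and its actuator, of known order $r\ge0$, obey
$$\dot R=R\omega^\wedge,\qquad J\dot\omega=-\omega\times J\omega+M+M_d(t),\qquad M^{(r)}+\sum_{l<r}H_lM^{(l)}=M_c. \tag{1}$$
Here $M_c$ is the command, $M_d$ is a disturbance and the matrices $H_l$ are constant. For $r=0$ we have $M=M_c$. The reference satisfies $\dot R_d=R_d\omega_d^\wedge$. Only $R_d^\top R$ is measured. Given $T>0$, we require $R(t)=R_d(t)$ for all $t\ge T$ and all initial states.

We solve this problem for a larger class. Let $m\ge2$, $g\in\mathcal G$ and $x=(x_1,\dots,x_{m-1})$ with $x_i\in\mathbb R^n$. Consider
$$\begin{aligned}\dot g&=g\,(x_1+F_0)^\wedge,\\ \dot x_i&=x_{i+1}+F_i,\qquad 1\le i\le m-2,\\ \dot x_{m-1}&=Bu+F_{m-1}.\end{aligned}\tag{2}$$
The unknown functions $B$ and $F_i$ are measurable in $t$ and continuous in $(g,x)$. The measurement is $\tilde g=g\nu$, where the noise $\nu(t)\in\mathcal G$ is right-continuous. Put $p_i=m-1-i$.

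**Assumption 1.** Constants $b\ge1$, $c\ge0$ and a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ are known. For some $\varepsilon\ge0$, we have $\rho(\nu(t))\le\varepsilon$,
$$v^\top Bv\ge|v|^2,\qquad |Bv|\le b|v|\qquad\forall v\in\mathbb R^n, \tag{3}$$
and, with $\rho=\rho(g)$, for $0\le i\le m-1$,
$$|F_i|\le\psi(\rho)(\rho+\varepsilon)^{p_i/m}+c\sum_{j=1}^{i}\Big(|x_j|^{p_i/(m-j)}+|x_j|^{(i+1)/j}\Big). \tag{4}$$

We call $(i+1)/j$ the *critical exponents*. Every power between the two displayed powers of $|x_j|$ is allowed. So (4) contains the triangular growth conditions of Andrieu et al. (2008), together with both excluded endpoints. Since $p_{m-1}=0$, it allows bounded matched disturbances. For $\varepsilon>0$ it also allows small unmatched ones.

## 3 Homogeneous Stabilization

### 3.1 Two dilations

The first scaling is a change of time unit, $x_j\mapsto L^jx_j$, which leaves $g$ fixed. The size of $x$ under this scaling is measured by
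$$N(x)=\max_{1\le j\le m-1}|x_j|^{1/j}.$$

The second acts on $y=(y_0,\dots,y_{m-1})\in\mathbb R^{nm}$. It is $\mathbf d(s)=e^{sG_{\mathbf d}}$ with $G_{\mathbf d}=\operatorname{diag}(m,\dots,1)\otimes I_n$. The corresponding size is
$$\|y\|=\max_{0\le j\le m-1}|y_j|^{1/(m-j)}.$$
We write $N(y)$ for $N(y_1,\dots,y_{m-1})$. For $m=2$, these two scalings are the cases $\mu=1$ and $\mu=-1$ above.

Let $P\succ0$ and $Q=PG_{\mathbf d}+G_{\mathbf d}P\succ0$. The canonical homogeneous norm $V$ is defined by $V(0)=0$ and
$$\zeta^\top P\zeta=1,\qquad \zeta=\pi_{\mathbf d}(y):=\mathbf d(-\ln V(y))\,y.$$
It is continuous, proper and smooth away from $0$, and (Polyakov, 2020)
$$\frac{\partial V}{\partial y}=\frac{2V\,\zeta^\top P\,\mathbf d(-\ln V)}{\zeta^\top Q\zeta}. \tag{5}$$

### 3.2 Homogeneous output feedback

Consider, in a time variable $s$,
$$y_i'=y_{i+1}+f_i\quad(0\le i\le m-2),\qquad y_{m-1}'=Bw+f_{m-1}, \tag{6}$$
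where $f_i(s)$ and $B(s)$ are measurable and $B$ satisfies (3). Let $(A,B_0)$ be the matrices of the unperturbed chain, so that $y'=Ay+B_0Bw+f$. Put
$$S(t)=e^{-At}B_0B_0^\top e^{-A^\top t},\qquad W=\int_0^1S\,dt,\qquad X=\int_0^1(1-t)S\,dt.$$
By controllability, $W$ and $X$ are positive definite. We have $AS+SA^\top=-\dot S$ and $G_{\mathbf d}S+SG_{\mathbf d}=2S+t\dot S$. With $P=X^{-1}$, integration by parts gives
$$Q=PWP\succ0,\qquad PA+A^\top P=PB_0B_0^\top P-Q.$$

Let $q_0=\min\{\zeta^\top Q\zeta:\zeta^\top P\zeta=1\}$ and $k_c=\frac12+\frac1{q_0}$. Given a measurement $\tilde y$ of $y_0$, define
$$w=-k_cB_0^\top P\,\pi_{\mathbf d}(\hat y),\qquad \hat y_i'=\hat y_{i+1}-k_i\lfloor\hat y_0-\tilde y\rceil^{p_i/m} \tag{7}$$
for $0\le i\le m-1$, with $\hat y_m=0$. The control is bounded by a constant $\bar w$. At $\hat y=0$ any $|w|\le\bar w$ is allowed, and $\operatorname{sign}0=[-1,1]$.

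The gains $k_i$ come from the following theorem of Levant (2003): for every $K>0$ there are gains such that, if $\tilde y=y_0$ and $|y_0^{(m)}|\le K$, then $\hat y_i=y_0^{(i)}$ for all $i<m$ after a finite time. This time is bounded on bounded sets of initial errors. We take $K=b\bar w+1$.

Write $Y=(y,\hat y)$ and $\|Y\|=\max\{\|y\|,\|\hat y\|\}$.

**Lemma 1.** There are $C_1\ge1$ and $\beta\in(0,1)$, depending only on $m,n,b$, with the following property. Suppose that a solution of (6), (7) satisfies, for some $\alpha\ge0$,
$$|\tilde y-y_0|\le\alpha^m,\qquad |f_i|\le\max\{\alpha,\beta\|Y\|\}^{p_i}\quad(0\le i\le m-1). \tag{8}$$
Then, as long as (8) holds,
$$\|Y(s)\|\le C_1\max\{\|Y(0)\|,\alpha\},$$
and $\|Y(s)\|\le C_1\alpha$ for $s\ge C_1\|Y(0)\|$.

**Proof.** First consider the nominal case: $\tilde y=y_0$, $f_i=0$ for $i<m-1$, and $|f_{m-1}|\le1$. By Levant's theorem, $\hat y=y$ after a finite time. From then on, with $\sigma=B_0^\top P\zeta$, formula (5) gives for $y\ne0$
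$$V'=\frac{-\zeta^\top Q\zeta+|\sigma|^2+2\sigma^\top(Bw+f_{m-1})}{\zeta^\top Q\zeta}\le-1+\frac{2|\sigma|-2|\sigma|^2/q_0}{\zeta^\top Q\zeta}\le-\frac12 .$$
Hence there is $T_1$ such that all nominal solutions with $\|Y(0)\|\le1$ satisfy $Y(T_1)=0$. Letting $B$ and $f_{m-1}$ range over their allowed sets, the nominal system is an upper semicontinuous differential inclusion with compact convex values.

Next let $\|Y(0)\|\le1$ and $\alpha\le\beta\le1$. A solution on a shorter interval can be continued nominally, so we may assume it is defined for all $s\ge0$. A coordinate of weight $l$ has derivative at most $C(1+\|Y\|)^{l-1}$. So $\|Y\|$ grows at a bounded rate where it exceeds $1$, and $\|Y\|\le C'$ on $[0,T_1]$.

As $\beta\to0$, any sequence of such solutions has a subsequence converging uniformly on $[0,T_1]$ to a nominal solution (Filippov, 1988, §7). Thus we can fix $\beta$ so that $\|Y(T_1)\|\le1/2$ for all of them.

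Equations (6)–(8) are preserved when time and $\alpha$ are multiplied by $h>0$ and each coordinate of weight $l$ by $h^l$. Therefore, if $h\ge\max\{\|Y(0)\|,\alpha/\beta\}$, then
$$\|Y\|\le C'h\ \text{ on }[0,T_1h],\qquad \|Y(T_1h)\|\le h/2.$$
For $\alpha>0$, apply this successively with $h_j=\max\{2^{-j}\|Y(0)\|,\alpha/\beta\}$. The steps with $h_j>\alpha/\beta$ take total time at most $2T_1\|Y(0)\|$. Both estimates follow, and the case $\alpha=0$ follows by letting $\alpha\downarrow0$. ∎

## 4 Main results

We first treat system (2), and then apply the result to (1).

### 4.1 Impulsive output feedback at the critical growth rate

The bound in the next lemma does not depend on the initial state.

**Lemma 2.** There is $\lambda\ge1$, depending only on $m,n,b$, with the following property. Suppose that a solution of (6) on $[0,s_1]$ satisfies
$$|y_0|\le2,\qquad |w|\le\bar w,\qquad |f_i|\le(3\lambda)^{-m}(1+N(y))^{i+1}.$$
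Then
$$N(y(s))\le2\lambda\max\{1,1/s\},\qquad 0<s\le s_1. \tag{9}$$

**Proof.** The chain is observable from its first coordinate. Hence there is $C_0\ge1$ such that every solution of $\chi'=A\chi+\phi$ on $[0,1]$ satisfies
$$\max_j|\chi_j(1)|\le C_0\big(\sup|\chi_0|+\max_i\operatorname{ess\,sup}|\phi_i|\big).$$
Put $\lambda=C_0(4+b\bar w)$.

First let $s_1\le1$. Suppose that the maximum of $sN(y(s))$, attained at $s_*$, exceeds $2\lambda$. Put $N_*=N(y(s_*))$ and $h=\lambda/N_*$. Then $N_*\ge1$ and $h<s_*/2$. By maximality, $N(y)\le2N_*$ on $[s_*-h,s_*]$. On this interval,
$$h^{i+1}|f_i|\le(3\lambda)^{-m}(3hN_*)^{i+1}\le1,\qquad h^m|Bw|\le b\bar w.$$

Apply the observability estimate to $\chi_j(\sigma)=h^jy_j(s_*-h+h\sigma)$. For the index $j\ge1$ attaining $N_*$, it gives
$$\lambda\le\lambda^j=|\chi_j(1)|\le C_0(3+b\bar w),$$
a contradiction. This proves (9) for $s\le1$. For $s>1$, apply that case to the interval $[s-1,s]$. ∎

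**The controller.** The parameters are positive numbers $\delta,\ell,\tau,\Lambda,L_0$. Let $\Gamma(g)$ be the point at distance $\min\{\ell,\rho(g)\}$ from $g$ on a chosen minimizing geodesic from $g$ to $I$. Put
$$\underline L(z)=L_0(1+\rho(z))^2\,\psi(1+\rho(z)),\qquad L_*=\underline L(I).$$

The controller state consists of a set point $z\in\mathcal G$, a gain $L\ge\underline L(z)$, a timer $s\in[0,\tau]$ and the estimate $\hat y$. While $s<\tau$ and $\operatorname{dist}(z,\tilde g)<\delta/2$, the values $z$ and $L$ are constant, and (7) runs in the time $s$ with
$$\dot s=L,\qquad \tilde y=\delta^{-1}\mathrm{Log}(z^{-1}\tilde g),\qquad u=\delta L^mw. \tag{10}$$

A reset occurs when either inequality fails. It is an *exit* if $\operatorname{dist}(z,\tilde g)\ge\delta/2$, and a *timeout* otherwise. The reset map is
$$z^+=\Gamma(\tilde g),\qquad s^+=0,\qquad \hat y^+=0,\qquad L^+=\max\{\kappa L,\underline L(z^+)\}, \tag{11}$$
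where
$$\kappa=\begin{cases}\Lambda\max\{1,1/s\}&\text{at an exit with }s>0,\\ 1/2&\text{otherwise.}\end{cases}$$
The *standard start* is $z=\Gamma(\tilde g(0))$, $L=\underline L(z)$, $s=0$, $\hat y=0$.

For $\xi=(g,x)$, write $\|\xi\|=\max\{\rho(g)^{1/m},\ \max_j|x_j|^{1/(m-j)}\}$.

**Theorem 1.** Given $\mathcal G,m,b,c$, there are positive $\delta,\ell,\tau,\Lambda,\varepsilon_*$ such that the following holds for all sufficiently large $L_0$. Put
$$T=\frac{(6+2/\ell)\,\tau}{L_0}. \tag{12}$$
Let (2) satisfy Assumption 1 with $\varepsilon\le\varepsilon_*$, and apply the controller (7), (10), (11).

**(a)** Solutions exist from every initial state of the plant and the controller. Every maximal solution is defined on $[0,\infty)$ and has finitely many resets on bounded intervals. For $t\ge T$,
$$\rho(g(t))\le 2C_1^{2m}\varepsilon,\qquad |x_i(t)|\le 2C_1^{2m}L_*^i\,\varepsilon^{1-i/m}. \tag{13}$$
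In particular, if $\varepsilon=0$, then $g(t)=I$ and $x(t)=0$ for all $t\ge T$.

**(b)** There is $C$ such that, with the standard start and sufficiently small $\|\xi(0)\|$,
$$\|\xi(t)\|\le C\max\{\|\xi(0)\|,\varepsilon^{1/m}\}\qquad\forall t\ge0.$$

**(c)** For each $\varrho>0$ there is $C_\varrho$ such that, with the standard start and $\rho(g(0))\le\varrho$,
$$N(x(t))+|u(t)|^{1/m}\le C_\varrho\big(1+N(x(0))\big)\qquad\forall t\ge0.$$

The constants in (b) and (c) may depend on $L_0$ and $\psi$, but not on the particular plant. By (12), $T$ can be made arbitrarily small without changing $\varepsilon_*$.

**Proof.** Call an interval between resets a *stage*. We will have $\delta\le r_0\le1/2$, with $r_0$ from the Appendix, $\varepsilon_*\le\delta/8$ and $L_0\ge1$.

*Step 1: scaled equations.* On a stage define
$$y_0=\delta^{-1}\mathrm{Log}(z^{-1}g),\qquad y_i=\frac{x_i}{\delta L^i},\qquad \alpha=(2\varepsilon/\delta)^{1/m}.$$
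Since $\operatorname{dist}(z,g)\le\delta/2+\varepsilon\le\delta$, the Appendix gives
$$|y_0|\le2,\qquad |\tilde y|\le1,\qquad |\tilde y-y_0|\le\alpha^m.$$
A stage can end in an exit only if $|y_0|\ge3/8$.

The vector $y$ solves (6) with
$$f_0=(E-I)y_1+\frac{EF_0}{\delta L},\qquad f_i=\frac{F_i}{\delta L^{i+1}}\quad(i\ge1),$$
where $E=E(\delta y_0)$ is the matrix from the Appendix. We estimate the terms one at a time. For $1\le j\le i$ and $q=p_i/(m-j)\in[0,1)$,
$$\frac{|x_j|^{(i+1)/j}}{\delta L^{i+1}}\le\delta^{1/m}|y_j|^{(i+1)/j},\qquad \frac{|x_j|^{q}}{\delta L^{i+1}}\le\frac{|y_j|^q}{\delta L_0},\qquad |(E-I)y_1|\le C_{\mathcal G}\,\delta|y_0||y_1|.$$
Note that $L$ cancels in the critical term, which is made small by $\delta$ alone.

Since $\rho(g)+\varepsilon\le1+\rho(z)$ and $L\ge\underline L(z)$, the first term of (4), divided by $\delta L^{i+1}$, is at most $1/(\delta L_0)$. If $z=I$, then $\rho(g)+\varepsilon\le\max\{\|y\|,\alpha\}^m$, and that term is also at most $\max\{\|y\|,\alpha\}^{p_i}/(\delta L_0)$.

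It follows that there is $C_3$, depending only on $\mathcal G,m,c$, such that the condition
$$C_3\Big(\delta^{1/m}+\frac1{\delta L_0}\Big)\le\gamma \tag{14}$$
implies
$$|f_i|\le\gamma(1+N(y))^{i+1}\quad\text{on every stage}, \tag{15}$$
$$|f_i|\le\gamma\max\{\|y\|,\alpha\}^{p_i}\quad\text{if }z=I\text{ and }\|y\|\le1. \tag{16}$$
For (16) we used $|y_j|^{(i+1)/j}\le|y_j|^q\le\|y\|^{p_i}$ and $|y_0||y_1|\le\|y\|^{m-1}$.

*Step 2: parameters.* Let $C_2$ bound $\|Y(1)\|$ whenever $|y_0(1)|\le2$, $N(y(1))\le2\lambda$, $\hat y(0)=0$, and $|\tilde y|\le1$ on $[0,1]$. It is finite because the right-hand side of the differentiator has linear growth. Put
$$\eta=\frac1{2C_1},\quad \tau=1+C_1C_2,\quad \Lambda=\frac{2\lambda}{\eta^m},\quad \alpha_*=\frac{\eta^m}{2^{m+2}C_1},\quad \gamma=\Big(\frac{\beta\alpha_*}{3\lambda}\Big)^m.$$
These numbers depend only on $m,n,b$. Choose $\delta\le r_0$ with $C_3\delta^{1/m}\le\gamma/2$. Then (14) holds for all large $L_0$. Finally, put
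$$\ell=\eta^m\delta/4,\qquad \varepsilon_*=\alpha_*^m\delta/2.$$
Then $\alpha\le\alpha_*$ and $\varepsilon_*\le\ell/2\le\delta/8$.

By (15), Lemma 2 applies on every stage. Also, $N(y)\le2\lambda$ implies $|f_i|\le\alpha_*^m$. Hence
$$N(y)\le2\lambda\quad\Longrightarrow\quad\text{(8) holds with }\alpha_*\text{ in place of }\alpha. \tag{17}$$

On a stage, the closed loop is a differential inclusion that is measurable in time, upper semicontinuous in the state and locally bounded, with compact convex values. Local solutions therefore exist (Filippov, 1988, §7), and Lemma 2 excludes finite escape. So each stage ends in a reset after time at most $\tau/L$.

*Step 3: successive stages.* Call a stage *regular* if it begins with a reset or with the standard start. A regular stage has
$$|y_0(0)|\le2(\ell+\varepsilon)/\delta\le\eta^m\le1/4, \tag{18}$$
so it has positive length. Call it *good* if also $\|Y(0)\|\le\eta$.

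(i) *A good stage satisfies $\|Y\|\le1/2$ and ends in a timeout.* While $\|Y\|\le1$ we have $N(y)\le1$. Then (17) and Lemma 1 give $\|Y\|\le C_1\eta=1/2$. By continuity this holds throughout the stage. Thus $|y_0|\le1/4$, and no exit occurs.

(ii) *If a regular stage ends in a timeout, then*
$$\|Y(\tau)\|\le C_1\alpha_*,\qquad \rho(z^+)\le(\rho(z)-\ell/2)_+. \tag{19}$$
Indeed, Lemma 2 gives $N(y)\le2\lambda$ on $[1,\tau]$, so $\|Y(1)\|\le C_2$. By (17), Lemma 1 applies on this interval and gives the first inequality. At the reset,
$$\operatorname{dist}(z,\tilde g)\le\delta(C_1\alpha_*)^m+\varepsilon_*\le2\delta C_1\alpha_*\le\ell/2.$$
The second inequality follows because $\rho(z^+)=(\rho(\tilde g)-\ell)_+$.

(iii) *The successor of every regular stage is good.* At a reset, $y_j^+=(L/L^+)^jy_j$ for $j\ge1$. After an exit, (9) and (11) give
$$N(y^+)\le2\lambda/\Lambda=\eta^m.$$
After a timeout, (19) gives $|y_j^+|\le2^{m-1}C_1\alpha_*\le\eta^m$. In both cases, (18) and $\hat y^+=0$ yield $\|Y^+\|\le\eta$.

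*Step 4: proof of (a).* Only the initial stage can be irregular. So after at most two stages, of total length at most $2\tau/L_0$, all stages are good and end in timeouts.

By (19), the set point reaches $I$ after finitely many further stages and stays there. The good stages with $z\ne I$ have values of $\rho(z)$ spaced at least $\ell/2$ apart. Their total length is at most
$$\frac{\tau}{L_0}\sum_{k\ge0}(1+k\ell/2)^{-2}\le\frac{\tau}{L_0}\Big(1+\frac2\ell\Big).$$

Once $z=I$, the gain is halved at each reset until it equals $L_*$. The lengths of the stages with $L>L_*$ form a finite geometric progression with sum at most $2\tau/L_0$. All later stages have $z=I$, $L=L_*$ and length $\tau/L_*$. Hence resets do not accumulate, and the first of these later stages ends by time (12).

On these stages (16) applies, so (8) holds with the actual value of $\alpha$. Since $\tau\ge C_1\eta$, each of them ends with $\|Y\|\le C_1\alpha$. A reset now leaves $y$ unchanged and sets $\hat y=0$. By Lemma 1, $\|Y\|\le C_1^2\alpha$ for $t\ge T$. Undoing the scaling gives (13).

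*Step 5: proof of (b).* If $\rho(g(0))\le\ell/2$, the standard start has $z=I$ and $L=L_*$. For small $\|\xi(0)\|$ the first stage is good. The last paragraph of Step 4 then applies from time zero, and gives $\|Y\|\le C_1^2\max\{\|Y(0)\|,\alpha\}$ at all times.

*Step 6: proof of (c).* On the first stage put $N_0=1+N(y(0))$. While $N(y)\le2N_0$, equations (6) and (15) give $|y_i'|\le CN_0^{i+1}$. Hence there is a constant $c_1\in(0,1]$ such that $N(y)\le2N_0$ and $|y_0|<3/8$ for $s\le c_1/N_0$.

By Lemma 2, $N(y)\le2\lambda N_0/c_1$ on the whole stage. At its end, $\kappa\le\Lambda N_0/c_1$. Moreover,
$$LN_0\le L+N(x(0))/\delta.$$
All set points satisfy $\rho(z)\le\varrho+1$. From the second stage on, $L$ does not increase and $N(y)\le1$. Now use $N(x)\le LN(y)$ and $|u|\le\delta\bar wL^m$. ∎

**Remark 1.** For $c>0$, the order of the control bound in (c) is optimal in this class, even with full state information. Take $B=I$ and $F_{m-1}=c|x_{m-1}|^{1/(m-1)}x_{m-1}$. No input bounded by $c|x_{m-1}(0)|^{m/(m-1)}$ can decrease $|x_{m-1}|$.

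### 4.2 Global fixed-time attitude control

**Theorem 2.** In (1), suppose that $0\prec j_-I\preceq J\preceq j_+I$. Suppose also that a constant $D$ bounds the norms of $H_l$, of $M_d^{(l)}$ for $l\le r$, and of $\omega_d^{(l)}$ for $l\le r+1$. The highest derivatives need only exist in $L^\infty$. Let $r,j_-,j_+,D$ be known.

Then there are $\varepsilon_*>0$ and $C$ such that, for every $T>0$, a controller of the form (7), (10), (11), with $m=r+2$ and $M_c=j_+u$, has the following properties. Its only input is $\tilde g=R_d^\top R\nu$. If $\rho(\nu)\le\varepsilon\le\varepsilon_*$, then every maximal solution, from every initial state of the body, actuator and controller, is global and satisfies
$$\rho(R_d^\top R)\le C\varepsilon,\qquad |\omega-R^\top R_d\omega_d|\le C_T\,\varepsilon^{(r+1)/(r+2)}\qquad\forall t\ge T,$$
where $C_T$ depends only on $T$ and the known data. Without noise, tracking is exact after time $T$.

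With the standard start, the error also satisfies the stability estimate of Theorem 1(b). If in addition $r=0$, then $|M|\le C_T(1+|\omega(0)|^2)$.

**Proof.** Put
$$g=R_d^\top R,\qquad x_1=\omega-g^\top\omega_d,\qquad x_{l+1}=x_1^{(l)}\quad(l\le r).$$
Then $\dot g=gx_1^\wedge$. For fixed $(t,g)$, the vector $x$ determines $(\omega,M,\dots,M^{(r-1)})$ and conversely. Write $\bar N=1+N(x)$.

Since $\frac{d}{dt}g^\top=-x_1^\wedge g^\top$, the derivative $(g^\top\omega_d)^{(l)}$ is a sum of products of bounded factors and variables $x_j$ whose indices add up to at most $l$. Its norm is therefore at most $C\bar N^l$ for $l\le r+1$. Consequently, for $l\le r$,
$$|\omega^{(l)}|\le C\bar N^{l+1},\qquad |(\omega\times J\omega)^{(l)}|\le C\bar N^{l+2}.$$

Substitute $M=J\dot\omega+\omega\times J\omega-M_d$ in the actuator equation. This gives $|J\omega^{(r+1)}-M_c|\le C\bar N^{r+2}$, and hence
$$\dot x_{m-1}=j_+J^{-1}u+F_{m-1},\qquad |F_{m-1}|\le C(1+N(x)^m).$$
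All other $F_i$ vanish, and the constants depend only on the known data. So Assumption 1 holds with $b=j_+/j_-$ and constant $\psi$. Apply Theorem 1. ∎

The topology of $SO(3)$ enters only through the choice of $\Gamma$ at rotations by $\pi$. Either choice is admissible. It is held for a whole stage, so small noise cannot trap the body there.

The singular factor $1/s$ in (11) lets a bounded measurement produce an arbitrarily large torque. Some such feature is necessary.

**Proposition 1.** Let $r=0$, $M_d=0$ and $R_d=I$, and let $J$ be known. Suppose that the torque of a controller on $[0,T]$ is bounded independently of the measured signal. Then $|\omega(T)|\to\infty$ as $|\omega(0)|\to\infty$.

This applies, for every $T$, to each controller
$$\dot\chi=h(\chi,\theta),\qquad M=k(\chi,\theta),\qquad \theta=\mathrm{Log}\,R,$$
with $h$ locally Lipschitz, $k$ locally bounded and $\chi(0)$ in a fixed compact set, that is forward complete for all measurable inputs $|\theta|\le\pi$.

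**Proof.** The gyroscopic term is orthogonal to $J\omega$. So $|M|\le U$ implies $|J\omega(T)|\ge|J\omega(0)|-UT$. A locally Lipschitz forward complete system with inputs in a compact set reaches only a bounded set from a compact set in bounded time (Lin et al., 1996, Proposition 5.1). This gives the second assertion. ∎

### 4.3 Robustness analysis: the growth condition is sharp

In this subsection, a controller is any rule that assigns inputs to measured signals. It may be nonlinear, hybrid or infinite-dimensional.

**Theorem 3.** Let $n\ge2$ and $1\le j\le i\le m-1$. Let $\varphi\ge0$ be continuous and nondecreasing, with
$$\limsup_{q\to\infty}\ \varphi(q)/q^{(i+1)/j}=\infty.$$
Consider the plants (2) with $B=I$, $F_l=0$ for $l\ne i$, and $|F_i|\le\varphi(|x_j|)$. Fix any $\varepsilon>0$ and $K<\infty$.

No controller ensures, for all these plants, all initial states and all noises with $\rho(\nu)\le\varepsilon$, that global solutions exist and all satisfy
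$$\limsup_{t\to\infty}\big(\rho(g)+|x|\big)\le K.$$

**Proof.** Suppose that such a controller exists. Let $(g^0,x^0,u)$ be a global closed-loop solution with $F=0$ and no noise. Its state is bounded. We superimpose a small, fast circular motion and hide it in the noise.

Let $\mathbf c(\sigma)=(\cos\sigma,\sin\sigma,0,\dots,0)$, and put
$$h(t)=\mathrm{Exp}(a\,\mathbf c(\Omega t)),\qquad g=hg^0.$$
Then $\dot g=g(x_1^0+v)^\wedge$, where
$$v=\mathrm{Ad}_{(g^0)^{-1}}(h^{-1}\dot h)^\vee$$
and $(\cdot)^\vee$ inverts $(\cdot)^\wedge$.

The matrix $\mathrm{Ad}_{(g^0)^{-1}}$, its inverse and its first $m-1$ derivatives are bounded, since they depend continuously on $(g^0,x^0)$. Also $(h^{-1}\dot h)^\vee=a\Omega\,\mathbf w_a(\Omega t)$, where $\mathbf w_a$ is periodic and tends to $\mathbf c'$ with all derivatives as $a\to0$. By Leibniz's rule there is $C$ such that, for all small $a$, all large $\Omega$ and all $t$,
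$$C^{-1}a\le\operatorname{dist}(g,g^0)\le Ca,\qquad C^{-1}a\Omega^{l+1}\le|v^{(l)}|\le Ca\Omega^{l+1}\quad(0\le l<m). \tag{20}$$

Fix a small $a\le\varepsilon/C$. Set $x_l=x_l^0+v^{(l-1)}$ for $l\le i$, and $x_l=x_l^0$ for $l>i$. Then $(g,x)$ solves (2) with the same input $u$ and with $F_i=v^{(i)}$.

Put $q=a\Omega^j/(2C)$. For large $\Omega$, (20) gives
$$|x_j(t)|\ge q,\qquad |v^{(i)}(t)|\le C_a\,q^{(i+1)/j},$$
with $C_a$ independent of $\Omega$. By the hypothesis on $\varphi$, we can choose $\Omega$ so that $q>K$ and $|v^{(i)}|\le\varphi(q)$. The function
$$F_i(t,x)=v^{(i)}(t)\min\big\{1,\ \varphi(|x_j|)/|v^{(i)}(t)|\big\}$$
defines an admissible plant and equals $v^{(i)}$ along this trajectory.

With the noise $\nu=g^{-1}g^0$, the controller measures $g^0$ and produces $u$. So $(g,x)$ is a closed-loop solution with $|x_j|\ge q>K$ at all times, a contradiction. ∎

**Remark 2.** The same construction shows that, for $n\ge2$, the powers of $\varepsilon$ in (13) are optimal in the class (4). Take $i=m-1$, $a=\varepsilon/C$ and $Ca\Omega^m=1$. Then $|F_{m-1}|\le1$, and the two indistinguishable solutions differ by order $\varepsilon$ in $g$ and by order $\varepsilon^{1-l/m}$ in $x_l$. These are the familiar limits of robust differentiation (Levant, 2003).

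A restriction on the noise is also unavoidable. For $\mathcal G=\mathbb R^2$, $m=2$ and $\varphi(q)=cq^2$ with $c>0$, the construction works with every radius $a>1/c$. Hence $\varepsilon_*\le1/c$ for any controller.

## 5 Examples

**Robot manipulators.** Consider
$$\mathsf M(q)\ddot q+\mathsf C(q,\dot q)\dot q+\mathsf g(q)=u+d(t).$$
Assume known bounds $0\prec\mathsf m_-I\preceq\mathsf M\preceq\mathsf m_+I$ and $|\mathsf C\dot q|\le k_C|\dot q|^2$, and known bounds on $\mathsf g$, $d$, $\dot q_d$ and $\ddot q_d$. After scaling the input by $\mathsf m_+$, the error $q-q_d$ satisfies Assumption 1 with $\mathcal G=\mathbb R^n$ and $m=2$. Theorem 1 gives global fixed-time tracking from position measurements, with no further knowledge of the model.

**A plant that escapes with bounded output.** Identify $\mathbb R^2$ with $\mathbb C$, and consider
$$\dot y=v,\qquad \dot v=(1+\mathrm i)|v|v+u, \tag{21}$$
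with $y$ measured. It satisfies (4) with $c=\sqrt2$, so Theorem 1 stabilizes it globally in fixed time. Yet its free motions run around unit circles and reach infinite speed in finite time. This is the obstruction identified by Mazenc et al. (1994), and their reasoning applies as follows.

**Proposition 2.** Let $\dot\chi=h(t,\chi,y)$, $u=k(t,\chi,y)$ be a controller with $\chi\in\mathbb R^p$ and with $h,k$ bounded on bounded sets. Fix $\chi(0)$ and $y(0)=0$. For all sufficiently large $|v(0)|$, its closed loop with (21) has no global solution.

**Proof.** There are $t_1>0$ and $U$ such that $|u|\le U$ as long as $t\le t_1$ and $|y|\le4$. Write $v=\sigma e^{\mathrm i\phi}$ and $\sigma_0=|v(0)|$. Take $\sigma_0^2>2U$ and $2/\sigma_0<t_1$.

While the input bound holds,
$$\dot\sigma\ge\sigma^2/2,\qquad \Big|\frac{d}{dt}\big(y+\mathrm ie^{\mathrm i\phi}\big)\Big|=|\sigma-\dot\phi|\le U/\sigma_0.$$
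For $t\le2/\sigma_0$, the second inequality gives $|y|\le2+2U/\sigma_0^2<3$, so the input bound persists. The first inequality then forces escape by time $2/\sigma_0$. ∎

Thus escape with bounded output does not prevent noise-tolerant stabilization. By Lemma 2, a plant in the class (4) cannot escape while its output stays in a sufficiently *small* ball, and this is enough.

## 6 Conclusion

Global fixed-time attitude tracking needs neither velocity measurements nor the exact inertia, provided that bounds on the unknown data are available and the torque is not limited. The design uses a dilation of negative degree for exact local convergence, and a change of time scale for global convergence. It applies to triangular systems up to the critical growth rate. In dimension at least two, no noise-tolerant controller can handle all plants with a faster growth bound.

The control is discontinuous. Some constants come from a compactness argument, and the resulting noise margin is conservative. Numerical tuning and sampled implementation are not studied here.

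## Appendix: exponential coordinates

A left-invariant Riemannian metric is complete, so minimizing geodesics exist. The curve $t\mapsto\mathrm{Exp}(t\theta)$ has speed $|\theta|$, whence $\rho(\mathrm{Exp}\,\theta)\le|\theta|$.

The differential of $\mathrm{Exp}$ at $0$ is an isometry. Hence there are $r_0\in(0,1/2]$ and $C_{\mathcal G}$ with the following properties. On the ball $\rho\le r_0$, the map $\mathrm{Log}$ is smooth and
$$|\mathrm{Log}\,g-\mathrm{Log}\,h|\le2\operatorname{dist}(g,h).$$
If $\dot g=gv^\wedge$, $z$ is constant and $\operatorname{dist}(z,g)\le r_0$, then $\theta=\mathrm{Log}(z^{-1}g)$ satisfies $\dot\theta=E(\theta)v$. Here $E$ is the inverse right Jacobian, and
$$|E(\theta)v|\le2|v|,\qquad |(E(\theta)-I)v|\le C_{\mathcal G}|\theta||v|.$$

On $SO(3)$, for $0<|\theta|\le\pi$, one may take
$$\Gamma(\mathrm{Exp}\,\theta)=\mathrm{Exp}\big((1-\ell/|\theta|)_+\,\theta\big),$$
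with either logarithm when $|\theta|=\pi$.
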